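# Linear invariants of clade probabilities under the coalescent: ten exceptional species trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, the probabilities of clades on gene trees satisfy linear equations that depend only on the species tree topology. Allman, Degnan and Rhodes derived a family of these from the exchangeability of lineages, and found by computer that every binary tree on four or five taxa has additional ones. We ask whether the additional invariants persist on large trees.

They do not. We determine all linear clade invariants of every binary species tree, and show that additional ones exist for exactly ten tree shapes, none with more than seven taxa. A single formula produces them all. On every other tree, the coalescent imposes no linear constraint on clade probabilities beyond those shared by all exchangeable models. We also compute the dimension of the span of the clade probability vectors, and determine all linear invariants of split probabilities, for which there is one exceptional shape.

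## 1. Introduction

Trees relating sampled genes often differ from one another, and from the tree relating the species that carry them. The multispecies coalescent [6, 8] describes the part of this conflict due to incomplete lineage sorting. Since gene tree topologies are too numerous for their probabilities to be estimated individually, a sample is often summarized by the frequencies of its clades, or of its splits if the trees are unrooted.

A *linear invariant* is a linear equation in the corresponding probabilities that holds for all edge lengths on a given species tree topology. Such an equation remains valid when edge lengths vary among loci, as they do if effective population sizes vary. For some models of sequence evolution all linear invariants are known [4, 9]. For the coalescent, the calculation of all invariants has relied on computer algebra for small trees and networks [1, 3, 5].

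Allman, Degnan and Rhodes [1] attached linear invariants to each clade of the species tree, and used them to show that clade probabilities identify its topology. They later connected clade probabilities to the STAR method [2], and constructed similar invariants for splits [3]. These invariants require only that lineages in a common population be exchangeable, and we call them *standard*. However, the Gröbner basis calculations in [1, Appendix B] found additional linear invariants for every binary tree on four or five taxa, and the authors asked for general constructions explaining them. One might expect these to be the first members of a growing family, reflecting finer properties of the coalescent.

We ask instead whether large trees have any additional invariants at all. In Section 5 we show that a binary tree on at least four taxa has one if, and only if, both subtrees at its root have at most four taxa and the tree has at most seven. This leaves ten shapes, five of them new. Although every large tree contains subtrees with additional invariants, none of these extends to the whole tree. In Section 6 we show that the standard split invariants are complete for every binary tree except the 5-taxon pseudo-caterpillar. Previous computations reached five taxa for clades and six for splits.

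The proofs condition on the number of lineages leaving each population. Section 3 turns invariance into a system of equations at the root. Section 4 shows that a function of sets of taxa is determined, up to the symmetries that come from exchangeability, by situations in which at most three lineages remain. The equations involving four lineages are then surplus constraints, and only small trees can meet them in a non-standard way. The arithmetic needed is short enough to check by hand and appears in Appendix A.

## 2. Definitions

Let $\mathcal X$ be a set of $n\ge3$ taxa. A species tree $\sigma=(\psi,\lambda)$ consists of a rooted binary tree $\psi$ on $\mathcal X$ and positive internal edge lengths $\lambda$, in coalescent units. One lineage is sampled per taxon and carries that taxon's label. We write $\mathbb P_\sigma(C)$ for the probability that $C$ is a clade on the gene tree.

Throughout, $A$ denotes a clade of $\psi$, possibly $\mathcal X$ or a singleton, which we also regard as a species tree in its own right. If $|A|\ge2$, its two child clades are $A_1$ and $A_2$. A subset $C\subseteq A$ is *non-trivial* if $2\le|C|<|A|$.

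**Definition.** A *weight* on $A$ is a real function $\omega$ on the subsets of $A$, and $V(A)$ is the space of weights. The *score* of a rooted forest is the sum of $\omega(C)$ over its clades with at least two elements. A weight is an *invariant* of $A$ if the expected score of the gene tree on $A$ does not depend on the edge lengths.

Thus $\omega$ is an invariant of $\mathcal X$ when $\sum_{C\text{ non-trivial}}\omega(C)\mathbb P_\sigma(C)$ is constant. When counting invariants we identify weights that agree on non-trivial sets. Constant weights are invariants, since every gene tree has $n-2$ non-trivial clades.

**Definition.** For a clade $B\subseteq A$ of $\psi$, distinct $a,b\in B$, and $C\subseteq A\smallsetminus B$, the *swap weight* is
$$e_{B,a,b,C}(S)=\mathbf 1[S\smallsetminus B=C]\,\big(\mathbf 1[a\in S]-\mathbf 1[b\in S]\big).$$
Let $N(A)$ be the span of all swap weights, and $E(A)$ the span of those with $C\ne\emptyset$.

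Theorem 6 of [1] states that each element of $E(A)$ has expected score 0.

**Definition.** A weight is *standard with constant $\beta$* if it agrees on non-trivial sets with $\beta$ plus an element of $E(A)$. We write $\epsilon(\psi)$ for the dimension of the space of invariants of $\mathcal X$ modulo the standard ones.

Identify $V(A)$ with $V_1\otimes V_2$, where $V_i=V(A_i)$, and put $N_i=N(A_i)$. Let $V_i^+$ consist of the weights vanishing at $\emptyset$, and $V_i^\circ$ of those vanishing at both $\emptyset$ and $A_i$. Note that $N_i\subseteq V_i^\circ$. Sorting the swap weights by the positions of $B$ and $C$ gives
$$N(A)=N_1\otimes V_2+V_1\otimes N_2+\mathbb Re,\tag{1}$$
$$E(A)=E(A_1)\oplus E(A_2)\oplus\big(N_1\otimes V_2^++V_1^+\otimes N_2\big).\tag{2}$$
Here $e=e_{A,a,b,\emptyset}$ for any fixed $a\in A_1$ and $b\in A_2$, and weights on $A_i$ are extended by zero.

## 3. Conditioning on histories

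**Definition.** A *history* of $A$ specifies the number of lineages leaving each population within $A$, including the one immediately above $A$. It is a *$k$-history* if this last number is $k$.

These are coarsenings of the coalescent histories of [6], as in [11]. Formally, a singleton has one history, with $k=1$. A history of a larger clade consists of a $k_1$-history $h_1$ of $A_1$, a $k_2$-history $h_2$ of $A_2$, and a number $1\le k\le k_1+k_2$. We write $h_1h_2$ for the history with $k=k_1+k_2$. If $h$ is a $k$-history with $k\ge2$, then $h^-$ denotes the result of lowering $k$ by one. A clade $A$ has a $k$-history for every $1\le k\le|A|$.

Each history defines a random forest on $A$: take independent forests for $h_1$ and $h_2$, and join uniformly chosen pairs of trees until $k$ remain. The leaf sets of these $k$ trees are the *blocks*. Under the coalescent, this is the conditional law of the forest given the history. Let $\Phi(h)$ be its expected score.

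**Lemma 1.** *A real function of the gene tree on $A$ has expectation independent of the edge lengths if, and only if, its conditional expectation is the same for all 1-histories of $A$.*

*Proof.* The probability that $m$ lineages are reduced to $k$ in time $t$ is a polynomial in $e^{-t}$ whose lowest term has degree $\binom k2$ [10]. The probability of a 1-history is a product of such polynomials, one for each internal edge. Distinct histories therefore have distinct lowest monomials, so their probabilities are linearly independent functions of the edge lengths. These probabilities sum to 1, and the claim follows. ∎

For $f\in V(A)$ and a $k$-history $h$, let $f_j(h)$ be the expected value of $f$ on the union of $j$ uniformly chosen blocks. Define $f_{ij}(h_1,h_2)$ similarly, using $i$ blocks of $h_1$ and $j$ blocks of $h_2$. A choice of $j$ blocks of $h^-$ includes the newly joined block with probability $j/(k-1)$, so
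$$f_j(h^-)=\frac{k-1-j}{k-1}f_j(h)+\frac j{k-1}f_{j+1}(h).\tag{3}$$

When $k$ lineages are joined at random into one tree, a given set of $j$ of them, $2\le j<k$, forms a clade with probability
$$w_{k,j}=\frac{2k}{j(j+1)}\binom kj^{-1}$$
(see [12]). The expected score gained by joining the blocks of $h$ into one is therefore $R(h)=0$ if $k=1$, and otherwise
$$R(h)=\omega(A)+\sum_{j=2}^{k-1}\frac{2k}{j(j+1)}\,\omega_j(h).$$

**Lemma 2** (Root equations). *A weight $\omega$ is an invariant of $A$ if, and only if, its restrictions to $A_1$ and $A_2$ are invariants and, for all histories $h_1$ of $A_1$ and $h_2$ of $A_2$,*
$$R(h_1h_2)=\omega(A)+R(h_1)+R(h_2).\tag{4}$$

*Proof.* Let $\hat h$ be the 1-history obtained from $h$ by repeated lowering, so that $\Phi(\hat h)=\Phi(h)+R(h)$. Every 1-history of $A$ has the form $\widehat{h_1h_2}$, and
$$\Phi(\widehat{h_1h_2})=\Phi(\hat h_1)+\Phi(\hat h_2)+R(h_1h_2)-R(h_1)-R(h_2).$$
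When $k_1=k_2=1$, the right side is $\Phi(h_1)+\Phi(h_2)+\omega(A)$. If the left side is constant, this case shows that both restrictions are invariants, and (4) follows. The converse follows from the same identity and Lemma 1. ∎

## 4. Three lineages suffice

**Proposition 3.** *For $f\in V(A)$ the following are equivalent:*

- (a) $f\in N(A)$;
- (b) $f_j(h)=0$ *for all histories $h$ and all $j$;*
- (c) $f_j(h)=0$ *for all $k$-histories $h$ with $k\le3$ and all $j$.*

For the proof, we encode the averages of a $k$-history in the form
$$F_h(p,q)=\sum_j\binom kjf_j(h)\,p^jq^{k-j}.$$
Equation (3) then reads $k(k-1)F_{h^-}=\Delta F_h$, where $\Delta=p\,\partial_p^2+q\,\partial_q^2$. On forms of degree 2 and 3, the kernel of $\Delta$ is spanned by
$$P_2=pq\qquad\text{and}\qquad P_3=pq(p-q),$$
respectively. This encoding is the familiar duality with the Wright–Fisher diffusion, and $P_2,P_3$ are the first of Kimura's eigenfunctions [7].

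*Proof of Proposition 3.* Let $f=e_{B,a,b,C}$, and condition on the lineages entering the population above $B$. The lineages of $a$ and $b$ are either equal or exchangeable from then on. A random union $S$ of blocks is therefore as likely to have $S\smallsetminus B=C$ and $a\in S$ as to have $S\smallsetminus B=C$ and $b\in S$. Thus (a) implies (b), which implies (c).

We show that (c) implies (a) by induction on $|A|$, the case of a singleton being clear. Applied to $h_1h_2$ with $k_1=k_2=1$, condition (c) gives $f(\emptyset)=f(A)=0$ and $f(A_1)+f(A_2)=0$. After subtracting a multiple of $e$, we may assume $f(A_1)=f(A_2)=0$.

We claim that $f_{ij}(h_1,h_2)=0$ for all $i,j$ whenever $k_1,k_2\le3$. We use a second induction, on $k_1+k_2$, having just treated $k_1=k_2=1$. By symmetry suppose $k_1\ge k_2$ and $k_1\ge2$. The form
$$\sum_{i,j}\binom{k_1}i\binom{k_2}jf_{ij}(h_1,h_2)\,p_1^iq_1^{k_1-i}p_2^jq_2^{k_2-j}$$
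is annihilated by $\Delta$ in the first pair of variables, and also in the second pair if $k_2\ge2$. Identifying the two pairs gives $F_{h_1h_2}$. Hence, for some scalars $\xi,\eta$ that determine all the $f_{ij}$,
$$F_{h_1h_2}=P_{k_1}\cdot(\xi p+\eta q)\ \text{ if }k_2=1,\qquad F_{h_1h_2}=\xi P_{k_1}P_{k_2}\ \text{ if }k_2\ge2.$$
Condition (c) gives $\Delta^{k_1+k_2-3}F_{h_1h_2}=0$. This settles the case $(k_1,k_2)=(2,1)$. The remaining cases follow from
$$\Delta\big(P_3\cdot(\xi p+\eta q)\big)=2pq\big(\xi(2p-q)+\eta(p-2q)\big),$$
$$\Delta(P_2^2)=2pq(p+q),\qquad\Delta^2(P_3P_2)=12P_3,\qquad\Delta^3(P_3^2)=144pq(p+q).$$
This proves the claim.

By the first induction, $N_i$ is the common kernel of the averages for histories of $A_i$ with at most three blocks. The claim says that all tensor products of these functionals annihilate $f$. Thus $f\in N_1\otimes V_2+V_1\otimes N_2\subseteq N(A)$. ∎

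It is convenient to name four kinds of functionals on $V(A)$:
$$\mathsf o(f)=f(\emptyset),\qquad\mathsf t(f)=f(A),\qquad\mathsf c(f)=f_1(h),\qquad\mathsf d(f)=\tfrac12\big(f_1(h')-f_2(h')\big),$$
where $h$ is a 2-history and $h'$ a 3-history. When a history with more blocks is under discussion, $\mathsf c$ and $\mathsf d$ are evaluated after lowering it. By (3), a 3-history has $(f_1,f_2)=(\mathsf c+\mathsf d,\mathsf c-\mathsf d)$. Hence $N(A)$ is the common kernel of all these functionals.

For $\omega\in V_1\otimes V_2$ we write $[\mathsf u,\mathsf v]$ for $(\mathsf u\otimes\mathsf v)(\omega)$. If all such numbers vanish, for all histories, then $\omega\in N_1\otimes V_2+V_1\otimes N_2$.

**Corollary 4.** *Suppose $\mathsf c(f)$ has the same value for all 2-histories of $A$. Then every 4-history satisfies*
$$(f_1,f_2,f_3)=\big(\mathsf c+\tfrac32\mathsf d,\ \mathsf c,\ \mathsf c-\tfrac32\mathsf d\big).$$

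*Proof.* Put $g(S)=f(S)+f(A\smallsetminus S)-2\mathsf c$ for $\emptyset\ne S\ne A$, and $g(\emptyset)=g(A)=0$. Then $g$ satisfies Proposition 3(c), and hence (b). For a 4-history $h$ this gives $f_2=\mathsf c$ and $f_1+f_3=2\mathsf c$. Finally, (3) gives $\mathsf c+\mathsf d=f_1(h^-)=\frac23f_1+\frac13f_2$. ∎

## 5. Clade invariants

**Theorem 5.** *Let $\psi$ be a binary species tree topology whose two root subtrees have $n_1\ge n_2$ taxa. Then $\epsilon(\psi)$ is given by the following table, and is 0 for every pair $(n_1,n_2)$ not listed.*

| $(n_1,n_2)$ | (3,1) | (2,2) | (4,1) | (3,2) | (4,2) | (3,3) | (4,3) |
|---|---|---|---|---|---|---|---|
| number of shapes | 1 | 1 | 2 | 1 | 2 | 1 | 2 |
| $\epsilon(\psi)$ | 1 | 1 | 1 | 2 | 1 | 3 | 1 |

*In particular, on eight or more taxa every linear clade invariant is standard.*

The proof uses a few quantities attached to a weight $\omega$ on $A$:
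$$\alpha_i=\omega(A_i),\qquad\delta=\alpha_1-\alpha_2,\qquad x_i=\omega_2(h_i)-\alpha_i.$$
Here $\alpha_i$ is defined only if $|A_i|\ge2$, and $x_i$ is a function of a 3-history $h_i$ of $A_i$, defined only if $|A_i|\ge3$. For a 4-history $h_i$ we write $\bar x_i=x_i(h_i^-)$. Statements about these quantities apply whenever their terms are defined. Each also has a mirror image, with the indices exchanged and $\delta$ negated.

**Lemma 6.** *Let $\omega$ be an invariant of $A$. The following statements and their mirror images hold.*

(a) *For all histories of $A_1$ and $A_2$,*
$$[\mathsf c,\mathsf t]=\alpha_1,\qquad[\mathsf d,\mathsf t]=2x_1,\qquad[\mathsf c,\mathsf c]=\tfrac12(\alpha_1+\alpha_2),$$
$$[\mathsf d,\mathsf c]=\tfrac65x_1+\tfrac7{30}\delta,\qquad[\mathsf d,\mathsf d]=-\tfrac{62}{165}(x_1+x_2).$$

(b) *For every 4-history $h_1$ of $A_1$, and every 3-history of $A_2$ in the last equation,*
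$$3\omega_3(h_1)-\omega_2(h_1)=2\alpha_1,\qquad\delta=72\,\bar x_1,\qquad229\,x_2=17646\,\bar x_1.$$

(c) *If $(k_1,k_2)=(2,1)$, then $\omega_2(h_1h_2)=\alpha_1$. If $k_1+k_2$ is 4 or 5, the 4-history $h_1h_2$ or $(h_1h_2)^-$ of $A$ has the following averages.*

| $(k_1,k_2)$ | $\omega_2-\alpha_1$ | $\omega_3-\alpha_1$ |
|---|---|---|
| (3,1) | $\frac32x_1$ | $-\frac32x_1$ |
| (2,2) | $-\frac12\delta$ | $-\frac12\delta$ |
| (4,1) | $\frac{63}{50}\bar x_1$ | $-\frac{87}{50}\bar x_1$ |
| (3,2) | $\frac1{100}(45x_1-35\delta)$ | $-\frac1{100}(93x_1+41\delta)$ |

*Conversely, suppose $|A_1|\le4$ and $|A_2|\le3$. A weight whose restrictions to the $A_i$ are invariants, and which satisfies* (a), (b) *and their mirror images, is an invariant of $A$.*

This lemma is the solution of the root equations with $k_1\le4$ and $k_2\le3$, and is proved in Appendix A. It yields a test for being standard.

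**Lemma 7.** *For an invariant $\omega$ of $A$, with $|A|\ge3$, the following are equivalent:*

- (a) *$\omega$ is standard with constant $\beta$;*
- (b) *$\omega_2(h)=\beta$ for every 3-history $h$ of $A$;*
- (c) *each defined $\alpha_i$ equals $\beta$, and each defined $x_i$ vanishes identically.*

*Proof.* Since $E(A)\subseteq N(A)$, Proposition 3 shows that (a) implies (b).

Assume (b). Lemma 6(c) with $(k_1,k_2)=(2,1)$ gives $\alpha_1=\beta$. For $(k_1,k_2)=(3,1)$, Lemma 6(c) and (3) give $\omega_2((h_1h_2)^-)=\alpha_1-\frac12x_1$, so $x_1=0$. With the mirror images, this is (c).

We show that (c) implies (a) by induction on $|A|$. Subtract $\beta$, and then set $\omega$ to zero on $\emptyset$, the singletons and $A$. The restriction of $\omega$ to $A_i$ lies in $E(A_i)$: it is zero if $|A_i|\le2$, and otherwise it is an invariant satisfying (b) with constant 0 and vanishing at $A_i$.

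Let $\omega'\in V_1^+\otimes V_2^+$ be the part of $\omega$ supported on sets meeting both $A_1$ and $A_2$. By Lemma 6(a), all the numbers $[\mathsf u,\mathsf v]$ vanish for $\omega'$, so $\omega'\in N_1\otimes V_2+V_1\otimes N_2$. Setting the value at $\emptyset$ to zero in each factor fixes $\omega'$ and the $N_i$. Hence $\omega'\in N_1\otimes V_2^++V_1^+\otimes N_2$, and $\omega\in E(A)$ by (2). ∎

The first equation of Lemma 6(b) is a condition that a subtree must meet if its invariant is to extend upward. On five or more taxa, only standard invariants can meet it.

**Lemma 8.** *Let $\omega$ be an invariant of $A$, with $|A|\ge5$. If $3\omega_3(h)-\omega_2(h)=2\omega(A)$ for every 4-history $h$ of $A$, then $\omega$ is standard with constant $\omega(A)$.*

*Proof.* We may assume $|A_1|\ge|A_2|$, so that $|A_1|\ge3$. Put $\gamma=\alpha_1-\omega(A)$. The four rows of the table in Lemma 6(c) turn the hypothesis into
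$$\gamma=3x_1,\qquad\gamma=\tfrac12\delta,\qquad\gamma=\tfrac{81}{25}\bar x_1,\qquad\gamma=\tfrac1{50}(81x_1+22\delta).$$
The first equation shows that $x_1=\gamma/3$ for every 3-history of $A_1$.

If $|A_2|=1$, then $|A_1|\ge4$, and the third equation gives $\gamma=\frac{27}{25}\gamma$. If $|A_2|\ge2$, the second and fourth give $\gamma=\frac{71}{50}\gamma$. In either case $\gamma=0$. Thus $x_1\equiv0$ and each defined $\alpha_i$ equals $\omega(A)$. If $|A_2|\ge3$, the mirror image of the first equation gives $x_2\equiv0$. Now apply Lemma 7. ∎

*Proof of Theorem 5.* Take $A=\mathcal X$ and $|A_i|=n_i$, and let $\omega$ be an invariant.

Suppose $n_1\ge5$. By Lemmas 2 and 6(b), the restriction of $\omega$ to $A_1$ satisfies the hypothesis of Lemma 8. It is therefore standard with constant $\alpha_1$, and Lemma 7 gives $x_1\equiv0$. The other two equations of Lemma 6(b) give $\delta=0$ and $x_2\equiv0$. By Lemma 7, $\omega$ is standard.

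Suppose $n_1=n_2=4$. Each $A_i$ has a unique 4-history. Lemma 6(b) and its mirror image give
$$\delta=72\,\bar x_1=-72\,\bar x_2,\qquad229\,\bar x_2=17646\,\bar x_1.$$
Hence $\bar x_1=\bar x_2=\delta=0$. The last equation of Lemma 6(b) and its mirror image now give $x_2\equiv0$ and $x_1\equiv0$, so $\omega$ is standard.

Suppose $n_1\le3$. A 3-taxon clade has a unique 3-history, so each of $\delta,x_1,x_2$ that is defined is a single number. By Lemma 7, $\omega$ is standard exactly when these numbers vanish. Thus $\epsilon(\psi)$ is at most $0,1,1,2,3$ for the pairs $(2,1),(3,1),(2,2),(3,2),(3,3)$, respectively.

Finally, suppose $n_1=4$ and $n_2\le3$. Let $g$ be the restriction of $\omega-\alpha_1$ to the non-trivial subsets of $A_1$. By the previous case, the invariants of $A_1$ modulo $E(A_1)$ form a space of dimension at most 2. Lemma 6(b) requires $3g_3=g_2$ at the 4-history of $A_1$. This condition is well defined modulo $E(A_1)$ and fails for non-zero constants, so it confines $g$ to a space of dimension at most 1. If $g\in E(A_1)$, then $x_1\equiv0$, and $\omega$ is standard as in the first case. Thus $\epsilon(\psi)\le1$.

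Appendix B constructs invariants attaining these bounds. ∎

**Example.** For $\psi=(((1,2),(3,4)),(5,6))$, write $p_C=\mathbb P_\sigma(C)$. The additional invariant can be taken to be
$$5(p_{12}-p_{34})-10(p_{123}-p_{134})-36(p_{125}-p_{345})-30(p_{1256}-p_{3456})=0.$$
It has a counterpart when the cherry $(5,6)$ is replaced by a 3-taxon subtree, but not when it is replaced by a larger one.

The classification also gives the size of the linear span of the model. Define $u(A)=2$ for a singleton, and $u(A)=u(A_1)u(A_2)-1$ otherwise.

**Corollary 9.** *As the edge lengths vary on $\psi$, the vectors of non-trivial clade probabilities span a linear space of dimension $u(\mathcal X)-3-\epsilon(\psi)$.*

*Proof.* The weight $e$ in (1) is not in $N_1\otimes V_2+V_1\otimes N_2$, since $e(A_1)=1$. Induction therefore gives $\dim V(A)/N(A)=u(A)$.

Let $m(A)$ be the dimension, modulo $E(A)$, of the weights supported on sets of size at least 2. It is 0 for a singleton, and (2) gives
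$$m(A)=m(A_1)+m(A_2)+(u(A_1)-1)(u(A_2)-1).$$
Hence $m(A)=u(A)-2$. Omitting the set $\mathcal X$ shows that $E(\mathcal X)$ has codimension $u(\mathcal X)-3$ among weights on non-trivial sets.

Each invariant can be given value 0 by subtracting a unique constant weight. So the invariants with value 0, which form the annihilator of the span, have dimension $\dim E(\mathcal X)+\epsilon(\psi)$. ∎

**Example.** For the 4-taxon caterpillar and balanced trees, the spans have dimensions 5 and 4. For the 5-taxon caterpillar, pseudo-caterpillar and balanced trees, they have dimensions 13, 11 and 9. These agree with the computations in [1]. For a caterpillar on $n\ge6$ taxa the span has dimension $2^{n-1}-2$, so there are exactly $2^{n-1}-n$ independent homogeneous linear invariants.

Call a model on $\psi$ *exchangeable* if, independently in each population, the entering lineages are joined into a binary forest by a random rule that is invariant under permuting them, with a single tree formed above the root.

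**Corollary 10.** *If $\epsilon(\psi)=0$, the clade probability vectors of the coalescent on $\psi$ have the same affine hull as those of all exchangeable models on $\psi$. Mixtures of coalescents with different edge lengths on $\psi$ fill a non-empty open subset of this hull.*

*Proof.* An affine hull is the solution set of the affine equations holding on the original set. For the coalescent these are the standard invariants. They hold with the same values in every exchangeable model, since gene trees are binary and the proof of [1, Theorem 6] uses only exchangeability. The mixtures form the convex hull of the coalescent vectors, which has non-empty relative interior. ∎

## 6. Split invariants

Now let $n\ge4$, and write $S^c=\mathcal X\smallsetminus S$. A *split weight* is a weight with $\omega(S)=\omega(S^c)$ that vanishes when $|S|\le1$. The *split score* of a gene tree is the sum of the weights of its splits, and $\omega$ is a *split invariant* if the expected split score does not depend on the edge lengths.

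By [3, Lemma 3.1 and Theorem 4.4], the following are split invariants: the weight equal to 1 on all non-trivial splits, and the symmetrized swap weights
$$S\mapsto e_{B,a,b,C}(S)+e_{B,a,b,C}(S^c),\qquad\emptyset\ne C\subsetneq B^c.$$
We call their linear combinations *standard*.

**Theorem 11.** *Every split invariant of a binary species tree is standard, unless the tree has the shape $(((1,2),(3,4)),5)$. For that shape, the split invariants modulo the standard ones have dimension 1.*

*Proof.* Let $\omega$ be a split weight. Let $A_1,A_2$ be the root subtrees, with $|A_1|\ge|A_2|$, and put $\alpha=\omega(A_1)=\omega(A_2)$. Given $h_1$ and $h_2$, with $k=k_1+k_2$, the expected split score is $\Phi(h_1)+\Phi(h_2)+U$. If $k=2$, then $U=-\alpha$, since the root split has been counted twice. Otherwise $U$ is the expected total weight of the gene tree splits having at least two blocks on each side.

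As in Lemma 2, $\omega$ is a split invariant exactly when its restrictions to the $A_i$ are clade invariants and, for all $h_1,h_2$,
$$U=R(h_1)+R(h_2)-\alpha.\tag{5}$$
A given split of the blocks into $j$ and $k-j$, with $2\le j\le k-2$, has probability [12]
$$w_{k,j}+w_{k,k-j}-\frac2{k-1}\binom kj^{-1}.$$
This is $\frac13$ for $k=4$ and $\frac15$ for $k=5$. For $k=6$ it is $\frac{11}{75}$ when $j=2$ and $\frac2{25}$ when $j=3$.

*Case 1: $|A_2|\ge2$.* Let $\omega$ be a split invariant, and subtract a constant so that $\alpha=0$. Complementation preserves $\mathsf c$ and negates $\mathsf d$, so $[\mathsf c,\mathsf d]=[\mathsf d,\mathsf c]=0$. For $(k_1,k_2)=(2,2)$, then $(3,2)$ and $(2,3)$, and then $(3,3)$, equation (5) becomes successively
$$\tfrac23[\mathsf c,\mathsf c]=0,\qquad\tfrac35x_i=x_i,\qquad9\big(\tfrac{11}{75}-\tfrac2{25}\big)[\mathsf d,\mathsf d]=0.$$
Thus $[\mathsf c,\mathsf c]$, the $x_i$ and $[\mathsf d,\mathsf d]$ all vanish.

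By Lemma 7, the restriction of $\omega$ to each $A_i$ lies in $E(A_i)$. The symmetrizations of these restrictions are standard split invariants, and we subtract them. What remains lies in $V_1^\circ\otimes V_2^\circ$ and has all $[\mathsf u,\mathsf v]$ equal to zero. Projecting each factor onto $V_i^\circ$, we see that it lies in $N_1\otimes V_2^\circ+V_1^\circ\otimes N_2$. This space is spanned by swap weights with $\emptyset\ne C\subsetneq B^c$. Symmetrizing shows that $\omega$ is standard.

*Case 2: $|A_2|=1$.* Restriction identifies split weights with weights $g$ on the non-trivial subsets of $A_1$. Replacing $C$ by $B^c\smallsetminus C$ negates a symmetrized swap weight, so we may always take $C\subseteq A_1$. Hence standard split invariants correspond exactly to standard clade invariants of $A_1$.

Here $\alpha=0$, and (5) holds automatically for $k_1\le3$. For $k_1=4$ it reads
$$\tfrac15(6g_2+4g_3)=\tfrac43g_2+\tfrac23g_3,$$
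that is, $g_2=g_3$.

Suppose $\omega$ is a split invariant, and apply Lemma 6(c) to the clade $A_1$, with children $B_1,B_2$ labeled so that $|B_1|\ge|B_2|$. The row $(3,1)$ and its mirror image show that both of its functions $x_i$ vanish. If $|B_1|\ge3$ and $|B_2|\ge2$, the row $(3,2)$ shows that its $\delta$ vanishes too. By Lemma 7, $g$ is standard unless $|B_1|=|B_2|=2$.

In that last case, the row $(2,2)$ shows that every clade invariant of $A_1$ satisfies $g_2=g_3$, and so gives a split invariant. By Theorem 5 there is one additional dimension. ∎

In [3], inequalities were used to resolve ambiguities near the root left by the standard split invariants. The next result shows that no further linear equations could remove all such ambiguities.

**Corollary 12.** *For any binary subtree $B$ on at least two taxa, the species trees $((B,y),z)$ and $((B,z),y)$ have the same linear split invariants.*

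*Proof.* Neither tree has the exceptional shape. The standard split invariants depend only on the clades that have at least two taxa and omit at least two, and these are the same for both trees. ∎

## 7. Discussion

The additional invariants found in [1] have a common explanation, but they do not belong to an infinite family. When both root subtrees have at most three taxa, the root equations can be solved for any values of $\delta,x_1,x_2$. A 4-taxon subtree supplies one more free parameter, along with one new equation for each possible number of lineages from its sibling. Beyond the ten exceptional shapes, these constraints leave only standard solutions.

On eight or more taxa, then, the families in [1] and [3] contain every linear equation available for testing a species tree from clade or split frequencies. These equations hold for all exchangeable models, so they are robust to the details of coalescence, but for the same reason they cannot be used to test those details. The results also cover samples of up to two individuals per species, since the extended species tree of [1] is then binary.

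We have not treated polytomies, which arise when three or more individuals are sampled from a species. Our proof of Proposition 3 uses the binary structure, so a different classification would be needed. Invariants of higher degree also remain to be understood. By Corollary 10, on a non-exceptional tree any polynomial equation that holds for all mixtures over edge lengths already follows from the standard linear ones.

## Appendix A. Solving the root equations

Here we prove Lemma 6. Fix $h_1$ and $h_2$, put $k=k_1+k_2$, and let
$$G(z)=\sum_{i,j}\binom{k_1}i\binom{k_2}j\omega_{ij}(h_1,h_2)\,z^{i+j}=\sum_j\binom kj\omega_j(h_1h_2)\,z^j.$$
Let $L_k$ be the linear map sending $z^j$ to $w_{k,j}$ for $2\le j<k$, and all other powers to 0. Equation (4) is then
$$L_k(G)-R(h_1)-R(h_2)=0.\tag{6}$$
For $k=3,\dots,7$, the vectors $(w_{k,2},\dots,w_{k,k-1})$ are
$$\tfrac13(1),\quad\tfrac1{18}(4,3),\quad\tfrac1{60}(10,5,6),\quad\tfrac1{300}(40,15,12,20),\quad\tfrac1{3150}(350,105,63,70,150).$$

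When $k_1=4$, we write $x_1$ for $\bar x_1$ in this appendix, and put $y_1=\omega_2(h_1)-\omega_3(h_1)$. By (3),
$$\omega_2(h_1)=\alpha_1+x_1+\tfrac23y_1,\qquad\omega_3(h_1)=\alpha_1+x_1-\tfrac13y_1.$$
Subsets of $A_i$ contribute as follows, where we omit subscripts and terms of degree less than 2.

| $k_i$ | contribution to $G$ | $R(h_i)$ |
|---|---|---|
| 1 | $0$ | $0$ |
| 2 | $\alpha z^2$ | $\alpha$ |
| 3 | $3(\alpha+x)z^2+\alpha z^3$ | $2\alpha+x$ |
| 4 | $(6\alpha+6x+4y)z^2+(4\alpha+4x-\frac43y)z^3+\alpha z^4$ | $3\alpha+2x+\frac23y$ |

Sets meeting both $A_1$ and $A_2$ contribute
$$\sum_{\mathsf u,\mathsf v\in\{\mathsf t,\mathsf c,\mathsf d\}}[\mathsf u,\mathsf v]\,Q_{\mathsf u}^{k_1}Q_{\mathsf v}^{k_2},$$
where
$$Q_{\mathsf t}^m=z^m,\qquad Q_{\mathsf c}^m=(1+z)^m-1-z^m,$$
$$Q_{\mathsf d}^1=Q_{\mathsf d}^2=0,\qquad Q_{\mathsf d}^3=3(z-z^2),\qquad Q_{\mathsf d}^4=6(z-z^3).$$
For $k_1,k_2\le3$ this is immediate from the definitions. For $k_1=4$ and $k_2\le3$, it is valid once part (a) and its mirror image hold. Indeed, they show that $[\mathsf c,\mathsf v]$ does not depend on the 2-history of $A_1$, so Corollary 4 applies to each weight $(\mathrm{id}\otimes\mathsf v)(\omega)$.

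Equation (6) is vacuous for $k_1=k_2=1$. Each column below lists the coefficients of (6) for one pair $(k_1,k_2)$, after multiplication by the number in the first row. Blank entries are zero.

| | (2,1) | (3,1) | (2,2) | (3,2) | (3,3) | (4,1) | (4,2) | (4,3) |
|---|---|---|---|---|---|---|---|---|
| multiplier | 3 | 18 | 18 | 60 | 300 | 180 | 300 | 3150 |
| $\alpha_1$ | −2 | −21 | −14 | −85 | −465 | −282 | −588 | −6867 |
| $x_1$ | | −6 | | −30 | −180 | −120 | −300 | −3780 |
| $y_1$ | | | | | | −20 | −60 | −840 |
| $\alpha_2$ | | | −14 | −50 | −465 | | −260 | −5145 |
| $x_2$ | | | | | −180 | | | −2100 |
| $[\mathsf c,\mathsf t]$ | 2 | 21 | 6 | 33 | 96 | 282 | 212 | 1272 |
| $[\mathsf d,\mathsf t]$ | | 3 | | −3 | −24 | 72 | −30 | −522 |
| $[\mathsf t,\mathsf c]$ | | | 6 | 12 | 96 | | 40 | 660 |
| $[\mathsf t,\mathsf d]$ | | | | | −24 | | | −240 |
| $[\mathsf c,\mathsf c]$ | | | 16 | 90 | 738 | | 596 | 10080 |
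| $[\mathsf d,\mathsf c]$ | | | | 30 | 252 | | 336 | 5796 |
| $[\mathsf c,\mathsf d]$ | | | | | 252 | | | 3612 |
| $[\mathsf d,\mathsf d]$ | | | | | 198 | | | 4536 |

The first five columns and their mirror images form a triangular system, whose solution is part (a). After substituting (a), the column $(4,1)$ becomes $24x_1-20y_1=0$. Using this as well, the last two columns become
$$\tfrac25(\delta-72x_1)=0,\qquad\tfrac1{55}(2748x_2-31968x_1-2497\delta)=0.$$
These three equations are equivalent to part (b). Every step is reversible, and if $|A_1|\le4$ and $|A_2|\le3$ there are no other root equations. Lemma 2 therefore gives the converse statement.

For part (c), substitute (a) and $y_1=\frac65x_1$ into $G$. Its terms of degree $2,\dots,k-1$ are:

| $(k_1,k_2)$ | terms of $G$ |
|---|---|
| (2,1) | $3\alpha_1z^2$ |
| (3,1) | $(6\alpha_1+9x_1)z^2+(4\alpha_1-6x_1)z^3$ |
| (2,2) | $(\alpha_1+\alpha_2)(3z^2+2z^3)$ |
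| (4,1) | $(10\alpha_1+\frac{114}5x_1)z^2+(10\alpha_1+\frac{12}5x_1)z^3+(5\alpha_1-12x_1)z^4$ |
| (3,2) | $(10\alpha_1+\frac{51x_1-13\delta}5)z^2+(10\alpha_1-\frac{6x_1+22\delta}5)z^3+(5\alpha_1-6x_1-2\delta)z^4$ |

Dividing the coefficient of $z^j$ by $\binom kj$ gives $\omega_j(h_1h_2)$. In the last two cases, (3) shows that the lowered history has averages $\frac12(\omega_2+\omega_3)$ and $\frac14\omega_3+\frac34\omega_4$. This yields the stated table. ∎

## Appendix B. Constructing the additional invariants

Suppose $n_1\le4$ and $n_2\le3$. On each $A_i$, let $\mathbf t$ be the indicator of $A_i$, let $\mathbf c$ be the indicator of the non-empty proper subsets, and put
$$\mathbf d(S)=\big(3-6|S|/|A_i|\big)\,\mathbf c(S).$$
For every history, each of the functionals $\mathsf t,\mathsf c,\mathsf d$ takes value 1 on the weight of the same name and 0 on the other two.

Suppose we have chosen invariants on $A_1$ and $A_2$, together with weights $\mathbf x_i\in V_i^\circ$ satisfying $\mathsf c(\mathbf x_i)=0$ and $\mathsf d(\mathbf x_i)=x_i$ for all histories. Take $\mathbf x_i=0$ if $n_i\le2$, and put $\mathbf r=2\mathbf t+\frac65\mathbf c-\frac{62}{165}\mathbf d$. Extend the chosen invariants to the sets meeting both subtrees by
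$$\alpha_1\,\mathbf c\otimes\mathbf t+\alpha_2\,\mathbf t\otimes\mathbf c+\tfrac{\alpha_1+\alpha_2}2\,\mathbf c\otimes\mathbf c+\tfrac{7\delta}{30}(\mathbf d\otimes\mathbf c-\mathbf c\otimes\mathbf d)+\mathbf x_1\otimes\mathbf r+\mathbf r\otimes\mathbf x_2.\tag{7}$$
If $n_2=1$, the terms involving $\alpha_2$ or $\delta$ vanish. The resulting weight satisfies Lemma 6(a) and its mirror image, so it is an invariant whenever Lemma 6(b) holds.

On a subtree with two taxa, $\alpha_i$ may be chosen freely. On one with three taxa, any $\alpha_i$ and $x_i$ are realized by giving weight $\alpha_i$ to $A_i$ and $\alpha_i+x_i$ to each pair, with $\mathbf x_i=x_i\mathbf d$. If $n_1\le3$, Lemma 6(b) is vacuous. All values of the defined quantities among $\delta,x_1,x_2$ then occur, which attains the bounds in Theorem 5.

For $n_1=4$ we take $\alpha_1=0$ and make the following choices. Unlisted values are 0.

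*Caterpillar, $A_1=(((1,2),3),4)$.* Give weight 4 to the pairs avoiding taxon 4, weight 5 to the pairs containing it, weight 3 to $\{1,2,3\}$, and weight 1 to the other triples. This is (7) for the 4-taxon tree with parameters $\alpha_1=3$ and $x_1=1$, so it is an invariant of $A_1$. Its 4-history has averages $\omega_2=\frac92$ and $\omega_3=\frac32$.

For a partition of $A_1$ into a pair and two singletons, the mean weight of a union of two blocks is 3 if the pair avoids taxon 4, and 2 otherwise. Hence $\bar x_1=\frac52$. We may take $\mathbf x_1$ to be $\frac52\mathbf d$, plus $\frac32$ on the pairs avoiding taxon 4, and minus $\frac32$ on the pairs containing it.

*Balanced tree, $A_1=((1,2),(3,4))$.* Give weight 1 to $12$, $134$ and $234$, and weight $-1$ to $34$, $123$ and $124$. This is (7) for the 4-taxon tree with parameters $\alpha_1=1$ and $\alpha_2=-1$. Its 4-history has averages $\omega_2=\omega_3=0$.

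For a partition into a pair and two singletons, the mean weight of a union of two blocks is $-1$ if the pair is $12$, is $1$ if the pair is $34$, and is 0 otherwise. Hence $\bar x_1=0$, and we may take $\mathbf x_1(12)=-3$ and $\mathbf x_1(34)=3$.

In both cases the first equation of Lemma 6(b) holds. The other two hold on choosing
$$\alpha_2=-72\,\bar x_1,\qquad x_2=\tfrac{17646}{229}\,\bar x_1,$$
whenever these are defined. Since $x_1$ is not identically zero, Lemma 7 shows that the resulting invariant is not standard. This completes the proof of Theorem 5. ∎
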